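\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Minimax Regret over All Treatment Rules\\ with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies treatment choice at a covariate value when outcomes are binary and their conditional means are Lipschitz. \citet{I23} reduced the maximum regret of a given kernel rule to an optimization over two parameters. We show that a two-parameter optimization also gives the minimax regret over all rules. For every design, its value $L$ is within $O(L^{3/2})$ of the minimax regret. For regular designs and large $n$, the error is positive but exponentially small in $n$. The error is zero if the average success probability is known to be farther than a sharp threshold from 0 and 1, and a weighted majority rule is then exactly minimax. On the full parameter space, every fixed-bandwidth rule is asymptotically suboptimal, and we find the exact factor lost by the best one.
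\end{abstract}

\section{Introduction}

This paper considers a planner who uses an experiment with binary outcomes to decide whether individuals with a given covariate value should be treated. A common method is to estimate the conditional average treatment effect (CATE) by kernel regression and to follow its sign. For Lipschitz conditional means, Theorem 1 of \citet{I23} expresses the maximum regret of such a rule as a maximum over two parameters. That theorem identifies the best bandwidth for a given nonnegative kernel. It does not determine the smallest maximum regret that any rule can achieve, or whether a kernel rule achieves it.

We address both questions. First, we define a two-parameter maximum $L$ and prove that the minimax regret $V$ over all rules satisfies $L\le V\le L+KL^{3/2}$, with a universal constant $K$, for every sample size and design. Second, for regular designs and large $n$, we prove that $4^{-n}\le V-L\le e^{-cn}$, although $V$ decreases only polynomially. If extreme success probabilities are excluded, then $V=L$ and we obtain an exact minimax regret rule. The two treatment groups need not have the same size or the same covariates. Third, we show that the best plug-in rule with nonrandom weights loses a constant factor, which tends to 2 as the number of covariates grows.

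For normal outcomes with known variances, \citet{IK21} find the best nonrandomized linear rule, and \citet{Y21} finds a minimax regret rule among all rules. \citet{Y21} also gives an asymptotically optimal rule for unknown error distributions under high-level conditions. We borrow the search for a hardest pair of parameter values from \citet{D94} and \citet{Y21}, and randomization by normal noise from \citet{S12} and \citet{Y21}. The bias--variance optimality of triangular weights goes back to \citet{SY78}. Binary outcomes raise two further difficulties: the data are discrete, and their variance depends on the parameter. The second changes the answer, because a biased rule can have larger regret when the variance is smaller.

For binary outcomes, \citet{S09,S12} obtains exact rules when the variation of the conditional means is unrestricted or bounded, rather than Lipschitz. \citet{M21} evaluates weighted-average rules numerically, and \citet{GH25} and \citet{A25} develop algorithms that approximate minimax rules. \citet{ISY25} use the binary Lipschitz model to minimize the maximum mean squared error among linear shrinkage estimators. They find that the gain over the estimator designed for normal outcomes vanishes in large samples. Our third result shows that treatment choice is different in this respect.

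Section 2 describes the model, and Section 3 states the results. Section 4 evaluates the constants that appear in them, and Section 5 concludes. Proofs are in the appendices.

\section{Settings}

We observe independent binary outcomes $Y_1,\ldots,Y_n$ with nonrandom treatments $D_i\in\{0,1\}$ and covariates $X_i\in\mathbb{R}^{d_x}$. Both groups $I_d\equiv\{i:D_i=d\}$ are nonempty. We have $P(Y_i=1)=\mu(D_i,X_i)$, where $\mu(1,\cdot)$ and $\mu(0,\cdot)$ take values in $[0,1]$ and are Lipschitz with a known constant $C>0$. The target covariate value is $0$, and $p_{d,0}\equiv\mu(d,0)$. The parameter $\bm p$ consists of $p_{1,0}$, $p_{0,0}$ and the $n$ success probabilities. Its range $\mathcal P$ is the parameter space of \citet{I23}.

It is convenient to recode the model. Define
\begin{gather*}
\xi_i\equiv(2D_i-1)(2Y_i-1),\qquad m_i\equiv E_{\bm p}[\xi_i],\qquad b_i\equiv2C\|X_i\|,\\
u_1\equiv2p_{1,0}-1,\qquad u_0\equiv1-2p_{0,0},\qquad \tau\equiv\frac{u_1+u_0}{2},\qquad s\equiv\frac{u_1-u_0}{2}.
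\end{gather*}
Then $\tau=p_{1,0}-p_{0,0}$ is the CATE, $(1+s)/2$ is the average of $p_{1,0}$ and $p_{0,0}$, and
\begin{equation}
|m_i-u_{D_i}|\le b_i. \label{lip}
\end{equation}
Conversely, if $f_1,f_0:[0,\infty)\to[-1,1]$ are 1-Lipschitz, then $u_d=f_d(0)$ and $m_i=f_{D_i}(b_i)$ define an element of $\mathcal P$. Every parameter value constructed below has this form. For $\rho\in(0,1]$, let $\mathcal P(\rho)\equiv\{\bm p\in\mathcal P:|s|\le\rho\}$, so that $\mathcal P(1)=\mathcal P$.

\section{Main Results}
\subsection{Welfare and regret}

A rule is any function $\delta:\{-1,1\}^n\to[0,1]$, where $\delta(\xi)$ is the probability of treating. Its expected welfare is $p_{0,0}+\tau E_{\bm p}[\delta]$, and its regret is
\[
R(\bm p,\delta)\equiv\tau\left(1\{\tau\ge0\}-E_{\bm p}[\delta]\right).
\]
We study the minimax regret over all rules,
\[
V(\rho)\equiv\min_\delta\max_{\bm p\in\mathcal P(\rho)}R(\bm p,\delta),\qquad V\equiv V(1).
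\]

For $u=(u_1,u_0)\in[-1,1]^2$, let $r(u,\delta)\equiv\tau E_u[1-\delta]$, where $E_u$ uses the means $m_i=\max\{u_{D_i}-b_i,-1\}$. Call $\delta$ \emph{monotone} if it is nondecreasing in each $\xi_i$, and \emph{symmetric} if $\delta(-\xi)=1-\delta(\xi)$. A monotone symmetric rule satisfies
\begin{equation}
\max_{\bm p\in\mathcal P(\rho)}R(\bm p,\delta)=\max\{r(u,\delta):\tau\ge0,\ |s|\le\rho\}. \label{mono}
\end{equation}
Indeed, symmetry allows us to take $\tau\ge0$, and $E_{\bm p}[\delta]$ is then smallest when each $m_i$ is as small as (\ref{lip}) permits. This is the argument of \citet{I23}.

\subsection{Minimax regret rule}

To obtain a bound that applies to all rules, we truncate the worst-case success probabilities at $1/2$ instead of at 0 and 1. For $a=(a_1,a_0)\in[0,\infty)^2$, define $\bar a\equiv(a_1+a_0)/2$ and
\[
q_i(a)\equiv\max\{a_{D_i}-b_i,0\},\qquad z(a)\equiv\Big(\sum_iq_i(a)^2\Big)^{1/2},\qquad M_d(a)\equiv\sum_{i\in I_d}q_i(a).
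\]
For $a\in[0,1]^2$, let $\bm p^{\pm}(a)$ be the parameter with $u=\pm a$ and $m_i=\pm q_i(a)$. The data have distribution $P_a(\xi)\equiv\prod_i\{1+q_i(a)\xi_i\}/2$ under $\bm p^+(a)$, and $P_a(-\xi)$ under $\bm p^-(a)$. Our two-parameter problem is
\begin{equation}
L\equiv\max_{a\in[0,1]^2}\bar a\cdot\err(a),\qquad \err(a)\equiv\frac12\sum_\xi\min\{P_a(\xi),P_a(-\xi)\}. \label{L}
\end{equation}
Let $a^*$ be any maximizer. Let $\delta_a(\xi)$ equal $1$, $1/2$ or $0$ according as $P_a(\xi)-P_a(-\xi)$ is positive, zero or negative. For $a\in[0,1)^2$, this rule follows the sign of
\[
S_a\equiv\sum_i\artanh\{q_i(a)\}\,\xi_i .
\]
It is a majority vote with the log-odds weights of \citet{NP82}, and $\err(a)$ is its error probability under $P_a$. Hence (\ref{L}) can be evaluated by simulation.

\begin{Theorem}\label{thm:all}
There is a universal constant $K$ such that, for all sample sizes, all covariate values and all $C>0$,
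\[
L\ \le\ V\ \le\ L+KL^{3/2}.
\]
\end{Theorem}

A much sharper result holds when the covariates are spread around the target. Consider a sequence of designs with $C$ fixed, and let $N_d(t)\equiv\#\{i\in I_d:b_i\le t\}$.

\begin{Assumption}\label{ass}
There are $k\ge1$ and $\lambda_1,\lambda_0>0$ such that, with $h\equiv n^{-1/(k+2)}$, the following hold for each fixed $t>0$ and $d\in\{0,1\}$:
(i) $h^2N_d(th)\to\lambda_dt^k$;
(ii) $\liminf_nN_d(t)/n>0$;
(iii) for all large $n$, every subinterval of $[th,2th]$ of length $h^{5/2}$ contains some $b_i$ with $i\in I_1$.
\end{Assumption}

The equidistant design of \citet{I23} satisfies Assumption \ref{ass} with $k=1$. Suppose instead that the group shares have positive limits and that each group's covariates are i.i.d.\ with a density that is continuous and positive at $0$. Then the assumption holds almost surely with $k=d_x$, by Chernoff's bound and the Borel--Cantelli lemma. For (iii), note that each such interval has an expected count of order $h^{-1/2}$.

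We use three rules.
\begin{itemize}
\item[\textbf{1.}] The rule $\delta^*$ treats if $S_{a^*}>0$ and does not treat if $S_{a^*}<0$. Ties, if there are any, are broken as in Lemma \ref{lem:tie}, so that $a^*$ is a stationary point of $r(\cdot,\delta^*)$.
\item[\textbf{2.}] The rule $\delta^\triangle_a\equiv1\{\sum_iq_i(a)\xi_i/M_{D_i}(a)\ge0\}$ plugs in kernel regression estimates with the triangular kernel and bandwidth $a_d/(2C)$ in group $d$.
\item[\textbf{3.}] The rule $\delta^\dagger$ selects the bandwidth from the data. Let $\bar Y_d$ be the mean outcome over $J_d\equiv\{i\in I_d:a^*_d<b_i\le\gamma/2\}$, with $\gamma$ given below, and let $\hat s\equiv\bar Y_1+\bar Y_0-1$. If $|\hat s|\le2\gamma$, use $\delta^*$. Otherwise use $\delta^\triangle_{\hat\theta a^*}$ with $\hat\theta\equiv\{1-(|\hat s|-\gamma)^2\}^{1/(k+2)}$.
\end{itemize}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and define
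\[
H(\beta,\sigma)\equiv\sup_{y\in\mathbb R}(\beta+\sigma y)\Phi(-y),\qquad\eta(\beta)\equiv H(\beta,1).
\]
This is the maximum regret from following the sign of a normal estimator with maximum bias $\beta$ and standard deviation $\sigma$ \citep{IK21}. Define $z_k>0$, $\beta_k$ and $\rho_k\in(0,1)$ by
\begin{equation}
\Phi(-z_k)=\Big(1+\frac k2\Big)z_k\phi(z_k),\qquad\beta_k=\frac{kz_k}2,\qquad H\Big(\beta_k,\sqrt{1-\rho_k^2}\Big)=\eta(\beta_k), \label{const}
\end{equation}
and set $\gamma\equiv2^{-k-4}\rho_k^2$. Appendix 2 shows that these equations have unique solutions.

\begin{Theorem}\label{thm:exact}
Suppose that Assumption \ref{ass} holds, and fix $\rho\in(0,1]$. Then $L$ is of exact order $n^{-1/(k+2)}$, and the following hold for all sufficiently large $n$.
\begin{itemize}
\item[(i)] If $\rho<\rho_k$, then $\delta^*$ is exactly minimax among all rules:
\[
V(\rho)=\max_{\bm p\in\mathcal P(\rho)}R(\bm p,\delta^*)=L.
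\]
Every minimax regret rule agrees with $\delta^*$ wherever $S_{a^*}\ne0$.
\item[(ii)] If $\rho>\rho_k$, and in particular if $\rho=1$, then for a constant $c>0$,
\[
L+4^{-n}\ \le\ V(\rho)\ \le\ \max_{\bm p\in\mathcal P}R(\bm p,\delta^\dagger)\ \le\ L+e^{-cn}.
\]
\end{itemize}
\end{Theorem}

The threshold arises because outcomes have little variance when $|s|$ is near 1. A rule with a fixed bandwidth then errs almost surely if the bias outweighs the CATE. The rule $\delta^\dagger$ detects this situation and shrinks its bandwidth. The next theorem shows that fixed weights cannot avoid a loss.

Let $\mathcal D_{\rm lin}$ be the class of rules $1\{\sum_{i\in I_1}c_iY_i\ge\sum_{i\in I_0}c_iY_i\}$ whose weights $c_i\in\mathbb R$ are nonrandom and sum to one in each group. It contains all rules of \citet{I23}, as well as local polynomial and nearest-neighbor rules. Let $\beta_*$ be the unique solution of $\eta(\beta_*)=\beta_*$, and define
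\begin{equation}
\theta_k\equiv(\beta_*/\beta_k)^{2/(k+2)},\qquad\kappa_k\equiv\theta_k\beta_k/\eta(\beta_k). \label{kappa}
\end{equation}

\begin{Theorem}\label{thm:lin}
Under Assumption \ref{ass},
\[
\lim_{n\to\infty}\frac1V\inf_{\delta\in\mathcal D_{\rm lin}}\max_{\bm p\in\mathcal P}R(\bm p,\delta)=\kappa_k>1,
\]
and $\delta^\triangle_{\theta_ka^*}$ attains this limit. For $\delta^\triangle_{a^*}$, the corresponding limit is $\beta_k/\eta(\beta_k)$. Moreover, $\kappa_k\to2$ as $k\to\infty$.
\end{Theorem}

\begin{Remark}
We do not quantify how large $n$ must be in Theorem \ref{thm:exact}, and we do not claim that the exponent in Theorem \ref{thm:all} is sharp. For a given sample, however, exact optimality can be checked with two parameters. If $\bm p^\pm(a^*)\in\mathcal P(\rho)$ and (\ref{mono}) equals $L$ for $\delta^*$, then $\delta^*$ is minimax on $\mathcal P(\rho)$.
\end{Remark}

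\begin{Remark}
The values $V(\rho)$ are unchanged if outcomes may have any distributions on $[0,1]$ with Lipschitz means. As in \citet{S09}, one replaces each $Y_i$ by an independent Bernoulli draw with success probability $Y_i$ before applying the rule.
\end{Remark}

\section{Numerical Examples}

Table 1 gives rounded values obtained from (\ref{const}) and (\ref{kappa}), with $\beta_*\approx0.227$. The proofs do not use the table.

\begin{table}[htb]
\caption{Thresholds and regret ratios}
\begin{center}
\begin{tabular}{lccccc}\hline
 & $k=1$ & $k=2$ & $k=3$ & $k=5$ & $k=10$\\ \hline\hline
$z_k$ & 0.562 & 0.452 & 0.379 & 0.289 & 0.182\\
$(1-\rho_k)/2$ & 0.00007 & 0.0026 & 0.0085 & 0.026 & 0.072\\
$\theta_k$ & 0.87 & 0.71 & 0.69 & 0.72 & 0.79\\
$\kappa_k$ & 1.006 & 1.09 & 1.18 & 1.33 & 1.55\\
$\beta_k/\eta(\beta_k)$ & 1.16 & 1.54 & 1.70 & 1.85 & 1.95\\ \hline
\end{tabular}
\end{center}
\end{table}

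The second row shows that the restriction in Theorem \ref{thm:exact}(i) is mild. With up to three covariates, it suffices to know that $(p_{1,0}+p_{0,0})/2\in[0.01,0.99]$.

For normal outcomes with variance $1/4$, the asymptotically best triangular bandwidths are those of $\delta^\triangle_{a^*}$; see (\ref{normal}). For binary outcomes, the best fixed bandwidths are smaller by the factor $\theta_k$, and the last row gives the cost of ignoring this. \citet{I23} finds similar bandwidths in the two models for $k=1$ and $n=200$, using the Gaussian kernel. Our results are compatible with that finding, since for $k=1$ the additional regret arises only at very extreme success probabilities. They show, however, that asymptotic normality does not make the two bandwidth choices agree in the limit.

\section{Conclusion}

This paper extended the two-parameter calculation of \citet{I23} from the maximum regret of a kernel rule to the minimax regret over all rules. In large regular designs, the calculation is exact when extreme success probabilities are excluded, and its error is exponentially small otherwise. In the latter case, a bandwidth that responds to the observed success rate attains this accuracy, whereas every fixed bandwidth loses a constant factor. An exact minimax regret rule on the full parameter space remains unknown.

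\clearpage
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix 1: Proofs of Theorems \ref{thm:all}--\ref{thm:lin} and Lemmas \ref{lem:err}--\ref{lem:tri}}

The letters $K$ and $c$ denote positive constants that may change between occurrences. They are universal in the proofs of Theorem \ref{thm:all} and Lemma \ref{lem:err}, and never depend on $n$. The lemmas follow the proofs of the theorems. The properties of $H$ that we use are in Appendix 2.

\begin{proof}[Proof of Theorem \ref{thm:all}]
For any rule $\delta$ and $a\in[0,1]^2$, the average of $R(\bm p^+(a),\delta)$ and $R(\bm p^-(a),\delta)$ is $(\bar a/2)\sum_\xi[P_a(\xi)\{1-\delta(\xi)\}+P_a(-\xi)\delta(\xi)]$. This equals
\begin{equation}
\bar a\cdot\err(a)+\frac{\bar a}2\sum_\xi|P_a(\xi)-P_a(-\xi)|\,|\delta(\xi)-\delta_a(\xi)|. \label{bayes}
\end{equation}
Hence $V\ge L>0$. Since $V\le1$, it suffices to prove the upper bound when $L$ is below a small universal constant.

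\emph{Step 1: choice of weights.} We first note that $z(a)\le1$ implies $\bar a\le8L$. Otherwise, after scaling $a$ down, we may assume $8L<\bar a\le1$. Convexity gives $z(a/2)\le1/2$, and Lemma \ref{lem:err} gives $L\ge(\bar a/2)/4>L$, a contradiction.

Now let $a$ maximize $\bar a\,\Phi(-\max\{z(a),\sqrt L\})$ over $[0,\infty)^2$. A maximizer exists because $z(a)$ grows linearly at infinity. It satisfies $z\equiv z(a)\ge\sqrt L$, since otherwise $a$ could be increased. The function $z(\cdot)^2$ is continuously differentiable with partial derivatives $2M_d$. If $M_1(a)\ne M_0(a)$, we could raise $\bar a$ and lower $z$. Thus $M_1(a)=M_0(a)\equiv M/2>0$. Set
\[
\omega_i\equiv\frac{q_i(a)}M,\qquad\sigma\equiv\|\omega\|=\frac zM,\qquad\beta\equiv\sum_i\omega_ib_i=\bar a-z\sigma,\qquad\bar\sigma\equiv\frac{\bar a\phi(z)}{\Phi(-z)}.
\]
In the direction $(1,1)$, $\bar a$ increases at rate 1 and $z$ at rate $1/\sigma$. The first-order condition therefore gives $\sigma\le\bar\sigma$, with equality if $z>\sqrt L$. In that case $z\le\bar a/\sigma=\Phi(-z)/\phi(z)\le1/z$. So $z\le1$ in all cases. It follows that $a_1,a_0,\beta,\bar\sigma\le KL$ and $\max_i\omega_i/\sigma\le K\sqrt L$.

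By (\ref{foc}), $H(\bar a-z\bar\sigma,\bar\sigma)=\bar a\Phi(-z)$. Also $0\le z(\bar\sigma-\sigma)\le\bar\sigma\sqrt L$. Since $H$ is 1-Lipschitz in its first argument, Lemma \ref{lem:err} gives
\begin{equation}
H(\beta,\bar\sigma)\le\bar a\Phi(-z)+\bar\sigma\sqrt L\le L+KL^{3/2}. \label{HL}
\end{equation}

\emph{Step 2: a rule with nearly constant variance.} Let
\[
T\equiv\sum_i\omega_i\xi_i,\qquad\tilde s\equiv\sum_i(2D_i-1)\omega_i\xi_i\in[-1,1],\qquad\nu(t)\equiv(\bar\sigma^2-\sigma^2+\sigma^2t^2)^{1/2}.
\]
Treat if $T+\nu(\tilde s)G\ge0$, where $G$ is an independent standard normal variable. We take $\tau>0$; the other case is symmetric. The statistic has mean at least $\tau-\beta$ and variance at most $2\bar\sigma^2$. If $\tau\ge K_1L$ for a large universal $K_1$, Chebyshev's inequality bounds the regret by $2\tau\bar\sigma^2/(\tau-\beta)^2\le L$.

If $\tau<K_1L$, then $m_i^2=s^2+O(L)$ whenever $\omega_i>0$. Hence $T+\nu(s)G$ has variance $\bar\sigma^2\{1+O(L)\}$. Apply the Berry--Esseen theorem, splitting $G$ into many small summands. It shows that the distribution function of $T+\nu(s)G$ is uniformly within $K\sqrt L$ of that of $N(E[T],\bar\sigma^2)$. Moreover, $\nu$ is $\sigma$-Lipschitz and $E(\tilde s-s)^2\le\beta^2+\sigma^2\le KL^2$, so
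\[
P\left(|\{\nu(\tilde s)-\nu(s)\}G|>\bar\sigma\sqrt L\right)\le KL.
\]
The error probability is therefore at most $\Phi((\beta-\tau)/\bar\sigma)+K\sqrt L$. The regret is at most $H(\beta,\bar\sigma)+KL^{3/2}$, and (\ref{HL}) completes the proof.
\end{proof}

Under Assumption \ref{ass}, Lemma \ref{lem:lim} gives $a^*\in(0,1)^2$ for large $n$. We then write
\begin{gather*}
A\equiv\{i:b_i\le a^*_{D_i}\},\qquad Q^2\equiv\sum_i\artanh^2q_i(a^*),\qquad w_i\equiv Q^{-1}\artanh q_i(a^*),\\
S\equiv\sum_iw_i\xi_i,\qquad W\equiv\sum_iw_i,\qquad\Delta\equiv\sum_i(2D_i-1)w_i,\qquad B\equiv\sum_iw_ib_i.
\end{gather*}
We replace $u$ by the linear coordinates $(x,s)$, where $x\equiv W\tau+\Delta s=\sum_iw_iu_{D_i}$, and set
\[
F_n(x,s)\equiv E_u[1-\delta^*],\qquad F(x,s)\equiv\Phi\left(\frac{\beta_k-x}{\sqrt{1-s^2}}\right).
\]

\begin{proof}[Proof of Theorem \ref{thm:exact}]
The order of $L$ follows from Lemma \ref{lem:lim}.

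\emph{Part (i).} Define $g_n(x,s)\equiv Wr(u,\delta^*)=(x-\Delta s)F_n(x,s)$. Let $(x^*,s^*)$ be the coordinates of $u=a^*$. By Lemmas \ref{lem:tie} and \ref{lem:lim},
\[
\nabla g_n(x^*,s^*)=0,\qquad g_n(x^*,s^*)=WL\to\eta(\beta_k),\qquad(x^*,s^*)\to(\beta_k+z_k,0).
\]
Stationarity in $s$ means that $\Delta F_n(x^*,s^*)=W\bar a^*\,\partial_sF_n(x^*,s^*)$. Since $\partial_sF(x,0)=0$, Lemma \ref{lem:C2} shows that the right side tends to zero and that $F_n(x^*,s^*)\to\Phi(-z_k)>0$. Hence
\begin{equation}
\Delta\to0. \label{Delta}
\end{equation}
Consequently $g_n\to g\equiv xF$ in $C^2(\mathcal K)$ for each rectangle $\mathcal K=[-\bar x,\bar x]\times[-\rho,\rho]$.

For large $n$, $\tau\ge0$ implies $x\ge-1$. Under $E_u$, the statistic $S$ has mean at least $x-B$ and variance at most 1. Fix $\bar x>\beta_k+z_k+1$ large enough. For $x>\bar x$ and large $n$, Chebyshev's inequality then gives $g_n\le(x+1)/(x-B)^2\le\eta(\beta_k)/2$. It remains to maximize $g_n$ on $\mathcal K$.

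By (\ref{foc}) and (\ref{thr}), $g$ has the unique maximizer $(\beta_k+z_k,0)$ on $\mathcal K$. At this point $g_{xx}<0$, because $\partial_x^2\log g\le-1/x^2$ and $g_x=0$. Also $g_{xs}=0$ and $g_{ss}=-(\beta_k+z_k)z_k\phi(z_k)<0$. Thus there is a fixed ball around this point on which $g_n$ is strictly concave for all large $n$. The stationary point $(x^*,s^*)$ maximizes $g_n$ on the ball. On the rest of $\mathcal K$, uniform convergence gives $g_n<WL$.

By (\ref{mono}), the maximum regret of $\delta^*$ on $\mathcal P(\rho)$ is exactly $L$. Since $s^*\to0$, both $\bm p^\pm(a^*)$ belong to $\mathcal P(\rho)$. Now (\ref{bayes}) gives $V(\rho)=L$ and the uniqueness claim.

\emph{Part (ii), lower bound.} By (\ref{thr}), we can fix $s\in(\rho_k,\rho)$, $x>0$ and $\varepsilon>0$ such that
\[
x\left\{\Phi\left(\frac{\beta_k-x-\varepsilon}{\sqrt{1-s^2}}\right)-\varepsilon\right\}>\eta(\beta_k).
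\]
Let $\bm p'\in\mathcal P(\rho)$ have this $s$, effect $\tau=x/W$ and means $m_i=\max\{u_{D_i}-b_i,-1\}$. Statement (\ref{Delta}) does not involve $\rho$. Together with Lindeberg's theorem, it shows that $S$ converges in law to $N(x-\beta_k,1-s^2)$ under $\bm p'$.

Take any rule $\delta$. If $\delta\le\varepsilon$ throughout $\{S\le-\varepsilon\}$, then
\[
R(\bm p',\delta)\ge(x/W)\{P_{\bm p'}(S\le-\varepsilon)-\varepsilon\}\ge L+ch.
\]
Otherwise some $\xi$ has $S(\xi)\le-\varepsilon$ and $\delta(\xi)>\varepsilon$. For this $\xi$, we have $P_{a^*}(\xi)\le e^{-2Q\varepsilon}P_{a^*}(-\xi)$ and $P_{a^*}(-\xi)\ge3^{-n}$. By (\ref{bayes}), the regret at one of $\bm p^\pm(a^*)$ is at least $L+ch3^{-n}$. Both bounds exceed $L+4^{-n}$ for large $n$.

\emph{Part (ii), upper bound.} Assumption \ref{ass} gives $|J_d|\ge cn$, since $|A|=O(h^{-2})=o(n)$. By (\ref{lip}), $|E\hat s-s|\le\gamma/2$. Hoeffding's inequality yields $P(|\hat s-s|>\gamma)\le e^{-cn}$, uniformly on $\mathcal P$. All rules that $\delta^\dagger$ can select use only observations in $A$, which are independent of $\hat s$. It therefore suffices to show, for large $n$ and all $\bm p$, that each fixed value of $\hat s$ within $\gamma$ of $s$ selects a rule with regret at most $L$.

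If $|\hat s|\le2\gamma$, then $|s|\le3\gamma<\rho_k$ and part (i) applies. Suppose that the claim fails along a subsequence with $|\hat s|>2\gamma$. We may assume that $s$, $\hat s$ and $\hat\theta$ converge. Denote the limits of $s$ and $\hat\theta$ by $s$ and $\theta$, and put $v=\theta^{k+2}$. Since $|s|-2\gamma\le|\hat s|-\gamma\le|s|$ in the limit, we have
\[
\gamma\le v\le1-\gamma^2,\qquad0\le v-(1-s^2)\le4\gamma.
\]
By Lemma \ref{lem:tri}, the upper limit of $W$ times the regret is at most $\theta H(\beta_k,\sqrt{(1-s^2)/v})$. If $v\ge2^{-k-2}=4\gamma/\rho_k^2$, then $(1-s^2)/v\in[1-\rho_k^2,1]$, and (\ref{thr}) bounds this by $\theta\eta(\beta_k)<\eta(\beta_k)$. Otherwise $\theta<1/2$, and (\ref{half}) bounds it by $\beta_k/2<\eta(\beta_k)$. Both cases contradict $WL\to\eta(\beta_k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Theorem \ref{thm:all} and Lemma \ref{lem:lim} give $WV\to\eta(\beta_k)$. By Lemma \ref{lem:tri} and the convexity and continuity of $H$ in $\sigma$,
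\[
W\max_{\bm p\in\mathcal P}R(\bm p,\delta^\triangle_{\theta a^*})\to\max\{\theta\beta_k,H(\theta\beta_k,\theta^{-k/2})\}.
\]
This equals $\beta_k$ at $\theta=1$ and $\theta_k\beta_k$ at $\theta=\theta_k$. Appendix 2 proves the properties of $\kappa_k$. It remains to show that $\liminf W\max_{\bm p}R\ge\theta_k\beta_k$ for every sequence of rules in $\mathcal D_{\rm lin}$.

Write such a rule as $1\{T\ge0\}$, where $T=\sum_i\omega_i\xi_i$ and the weights are scaled to sum to $W/2$ in each group. Put
\[
\theta=\theta_k,\qquad a=\theta a^*,\qquad\zeta=\lim z(a)=\theta^{(k+2)/2}z_k,\qquad\sigma=\|\omega\|,\qquad\alpha=\sum_i\omega_iq_i(a).
\]
We work along a subsequence attaining the lower limit, and pass to further subsequences when needed.

Suppose first that $\sigma\to\infty$. Fix $x>0$ and let all $u_d$ and $m_i$ equal $x/W$. The standardized version $U$ of $T$ has $EU^4\le3$ for large $n$, since the fourth cumulants of the $\xi_i$ are negative. H\"older's inequality gives $E|U|\ge1/2$. Hence
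\[
1/4\le E\max\{-U,0\}\le1/8+P(U<-1/8)^{1/2}.
\]
As $E[T]/\sigma\to0$, we get $WR\ge x/64$ for large $n$. Since $x$ is arbitrary, this case is settled.

We may now assume that $\sigma\to\sigma_\infty$ and $\alpha\to\alpha_\infty$, both finite because $|\alpha|\le\sigma z(a)$. For fixed $x>0$ and $|s|<1$, take $\tau=x/W$ and $m_i=u_{D_i}-\min\{b_i,a_{D_i}\}$. Then
\[
E[T]\to x-\theta(\beta_k+z_k)+\alpha_\infty,\qquad\mathrm{Var}(T)\to\sigma_\infty^2(1-s^2).
\]
If $\alpha_\infty\le\theta z_k$, the limiting mean is negative for every $x<\theta\beta_k$. The bound follows from Chebyshev's inequality by letting $s\uparrow1$ and then $x\uparrow\theta\beta_k$.

If $\alpha_\infty>\theta z_k$, take $s=0$. The set $\mathcal B=\{i:|\omega_i|>\sqrt h\}$ has $O(1/h)$ elements, so $\sum_{i\in\mathcal B}\{m_i^2+q_i(a)^2\}=O(h)$. By the Cauchy--Schwarz inequality, these indices contribute $o(1)$ to $\alpha$ and to $E[T]$. Their joint distribution is within $o(1)$ of the uniform distribution in total variation, because the chi-square divergence is $\prod_{i\in\mathcal B}(1+m_i^2)-1$. Let $\tilde\sigma^2=\lim\sum_{i\notin\mathcal B}\omega_i^2$. Then $\alpha_\infty\le\tilde\sigma\zeta$, and hence $\tilde\sigma>\theta^{-k/2}$.

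Let $y_*$ be the maximizer in $\eta(\beta_*)$. Appendix 2 shows that $y_*>z_k>\zeta$. Choose
\[
x=\theta(\beta_k+z_k)-\alpha_\infty+\tilde\sigma y_*\ \ge\ \theta(\beta_k+z_k)+\tilde\sigma(y_*-\zeta)\ \ge\ \theta\beta_k+\theta^{-k/2}y_*.
\]
By Lindeberg's theorem, $\sum_{i\notin\mathcal B}\omega_i\xi_i$ converges in law to $N(\tilde\sigma y_*,\tilde\sigma^2)$. Thus $P(T<0)=E\Phi(-y_*-U_n)+o(1)$ for some symmetrically distributed $U_n$. Since $\Phi(-y_*-t)+\Phi(-y_*+t)\ge2\Phi(-y_*)$ for all $t$, we obtain
\[
\liminf WR\ge(\theta\beta_k+\theta^{-k/2}y_*)\Phi(-y_*)=\theta^{-k/2}\eta(\beta_*)=\theta\beta_k.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:err}
For $a\in[0,1]^2$ and $z=z(a)$, we have $(1-z)/2\le\err(a)\le e^{-z^2/2}/2$. If $\bar q\equiv\max_iq_i(a)\in(0,1/2]$, then $|\err(a)-\Phi(-z)|\le K\bar q(1+1/z)$.
\end{Lemma}

\begin{proof}
The Hellinger affinity of $P_a(\xi)$ and $P_a(-\xi)$ is $\mathcal A=\prod_i(1-q_i^2)^{1/2}$. Le Cam's inequalities give $2\err(a)\le\mathcal A\le e^{-z^2/2}$ and $1-2\err(a)\le(1-\mathcal A^2)^{1/2}\le z$. Next, $\err(a)=P_a(S_a<0)+P_a(S_a=0)/2$. Under $P_a$, both the mean and the variance of $S_a$ equal $z^2\{1+O(\bar q^2)\}$ and lie between $cz^2$ and $Kz^2$. The third absolute central moments of its summands add up to at most $K\bar qz^2$. The Berry--Esseen theorem gives the second claim.
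\end{proof}

\begin{Lemma}\label{lem:tie}
If $a^*\in(0,1)^2$, there is a monotone symmetric rule $\delta^*$ that depends only on $(\xi_i)_{i\in A}$, agrees with $\delta_{a^*}$ wherever $S_{a^*}\ne0$, and satisfies $r(a^*,\delta^*)=L$ and $\nabla_ur(a^*,\delta^*)=0$.
\end{Lemma}

\begin{proof}
There are finitely many distinct rules $\delta_a$. Let $\mathcal E$ consist of those that occur in every neighborhood of $a^*$. Then $\delta_a\in\mathcal E$ for all $a$ near $a^*$. Each $\delta\in\mathcal E$ is monotone and symmetric, depends only on $A$, and agrees with $\delta_{a^*}$ wherever $S_{a^*}\ne0$. In particular, $r(\cdot,\delta)$ is a polynomial near $a^*$. Since $r(a,\delta_a)=\bar a\cdot\err(a)$, continuity gives $r(a^*,\delta)=L$.

Suppose that $0$ is not in the convex hull of $\{\nabla_ur(a^*,\delta):\delta\in\mathcal E\}$. By separation, there is a direction in which all these functions have positive derivatives. A small step in that direction gives $\bar a\cdot\err(a)=r(a,\delta_a)>L$, which is impossible. Hence some convex combination of the rules in $\mathcal E$ has zero gradient. We take it as $\delta^*$.
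\end{proof}

\begin{Lemma}\label{lem:lim}
Under Assumption \ref{ass}, $a^*/h\to t^*$ for some $t^*\in(0,\infty)^2$, $|A|=O(h^{-2})$, $\max_iw_i=O(h)$, and $hW$ has a finite positive limit. Moreover,
\[
Q\to z_k,\qquad\Delta/W\to0,\qquad W\bar a^*\to\beta_k+z_k,\qquad B\to\beta_k,\qquad WL\to\eta(\beta_k).
\]
If $a/h\to\theta t^*$ with $\theta>0$, then $z(a)\to\theta^{(k+2)/2}z_k$ and $M_d(a)/W\to\theta^{k+1}z_k/2$.
\end{Lemma}

\begin{proof}
We have $M_d(a)=\int_0^{a_d}N_d(b)\,db$ and $z(a)^2=2\sum_d\int_0^{a_d}(a_d-b)N_d(b)\,db$. Hence, locally uniformly in $t\in[0,\infty)^2$,
\begin{equation}
hM_d(ht)\to\frac{\lambda_dt_d^{k+1}}{k+1},\qquad z(ht)^2\to Z(t)^2\equiv\sum_d\frac{2\lambda_dt_d^{k+2}}{(k+1)(k+2)}. \label{sums}
\end{equation}
By Lemma \ref{lem:err}, $\bar t\err(ht)\to\bar t\,\Phi(-Z(t))$ locally uniformly. Convexity and monotonicity give $z(ht)\ge c\|t\|_\infty$ for $\|t\|_\infty\ge1$. The upper bound on $\err$ in Lemma \ref{lem:err} then shows that $a^*/h$ is bounded.

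For fixed $\bar t>0$, $Z$ is uniquely minimized on the ray $\lambda_1t_1^{k+1}=\lambda_0t_0^{k+1}$. On this ray the limiting objective is proportional to $Z^{2/(k+2)}\Phi(-Z)$, which is uniquely maximized at $Z=z_k$. So $a^*/h$ converges to the point $t^*$ on the ray with $Z(t^*)=z_k$.

Since $\artanh q_i(a^*)=q_i(a^*)\{1+O(h^2)\}$, we get $Q\to z_k$, $M_d(a^*)/W\to z_k/2$, $\Delta/W\to0$ and the stated orders. Comparing the two limits in (\ref{sums}) gives $z_k^2=\{2z_k/(k+2)\}\lim W\bar a^*$, that is, $W\bar a^*\to\beta_k+z_k$. Therefore $B=\sum_iw_ia^*_{D_i}-\sum_iw_iq_i(a^*)\to\beta_k$ and $WL\to(\beta_k+z_k)\Phi(-z_k)=\eta(\beta_k)$. The last claim follows from the homogeneity of the limits in (\ref{sums}).
\end{proof}

\begin{Lemma}\label{lem:C2}
Under Assumption \ref{ass}, $F_n$ and its derivatives of order at most two converge to those of $F$, uniformly on $\mathcal K=[-\bar x,\bar x]\times[-\rho,\rho]$, for every $\bar x>0$ and $\rho<1$.
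\end{Lemma}

\begin{proof}
Only the indices in $A$ matter, and all sums and products below run over $A$. Let $\mathcal U$ be the complex neighborhood $\{|x|<\bar x+1,\ |s|<(1+\rho)/2\}$ of $\mathcal K$. On $\mathcal U$, define
\[
m_i=(x-\Delta s)/W+(2D_i-1)s-b_i.
\]
By Lemma \ref{lem:lim}, $m_i=(2D_i-1)s+o(1)$ uniformly. Thus $|m_i|\le1-c$ for large $n$, and on $\mathcal K$ these are the means used by $E_u$. Each $m_i$ is affine in $(x,s)$ with bounded coefficients.

Put $\epsilon=h^{9/4}$, $\tilde F_n=E_u\Phi(-S/\epsilon)$ and $\psi(v)=\prod_i(\cos vw_i+\mathrm im_i\sin vw_i)$. On $\mathcal K$, $\psi$ is the characteristic function of $S$, and Fourier inversion gives
\begin{equation}
\tilde F_n=\frac12-\int_0^\infty\frac{\psi(v)-\psi(-v)}{2\pi\mathrm iv}\,e^{-\epsilon^2v^2/2}\,dv. \label{inv}
\end{equation}

\emph{Step 1: low frequencies.} For $|v|\le c_1/h$ with $c_1$ small, Taylor expansion gives, uniformly on $\mathcal U$,
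\[
\log\psi(v)=\mathrm iv(x-B)-\frac{v^2}2\sum_iw_i^2(1-m_i^2)+O(h|v|^3).
\]
Reducing $c_1$ if necessary, we have $|\psi(v)|\le\exp(K|v|-cv^2)$ in this range, and $|\psi(v)-1|\le K|v|$ for $|v|\le1$. The part of the integral in (\ref{inv}) over $[0,c_1/h]$ is therefore holomorphic and uniformly bounded on $\mathcal U$. By dominated convergence it has a pointwise limit on $\mathcal U$, which equals $1/2-F$ at real points. By Vitali's theorem, all its derivatives converge uniformly on $\mathcal K$.

\emph{Step 2: high frequencies.} On $\mathcal K$, the $i$th factor of $\psi$ has squared modulus $1-(1-m_i^2)\sin^2vw_i$. A derivative of $\psi$ in $(x,s)$ of order at most two is a sum of $O(h^{-4})$ products with bounded coefficients, each omitting at most two factors. Its modulus is thus at most
\begin{equation}
Kh^{-4}\exp\Big(-c\sum_i\sin^2vw_i\Big). \label{high}
\end{equation}
Apply Assumption \ref{ass}(iii) with $t=t_1^*/4$. On $[th,2th]$, the map $b\mapsto Q^{-1}\artanh(a_1^*-b)$ has slope bounded away from zero and infinity in absolute value. Its image is therefore an interval $\mathcal J$ of length at least $ch$, each point of which is within $Kh^{5/2}$ of some $w_i$.

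Let $c_1/h\le v\le h^{-7/3}$. The length of $v\mathcal J$ is bounded below. So there is $c_2>0$, independent of $v$ and $n$, such that $|\sin vw|\ge2c_2$ on at least half of $\mathcal J$ in Lebesgue measure. Since $vh^{5/2}\to0$ uniformly, at least $ch/h^{5/2}=ch^{-3/2}$ indices satisfy $|\sin vw_i|\ge c_2$. Hence (\ref{high}) is smaller than any power of $h$ in this range.

For $v>h^{-7/3}$, we have $\epsilon v>h^{-1/12}$, so the integral of $h^{-4}e^{-\epsilon^2v^2/2}$ over this range is also smaller than any power of $h$. Together with Step 1, this proves that $\tilde F_n\to F$ in $C^2(\mathcal K)$. It also proves that $\int_{\mathbb R}|\psi(v)|e^{-\epsilon^2v^2/2}dv\le K$ on $\mathcal K$.

\emph{Step 3: removing the smoothing.} We have $F_n-\tilde F_n=E_u\Gamma$, where $\Gamma=1-\delta^*-\Phi(-S/\epsilon)$ does not depend on $(x,s)$. However ties are broken, $|\Gamma|\le\exp\{-S^2/(2\epsilon^2)\}$. Therefore
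\[
E_u|\Gamma|\le\frac\epsilon{\sqrt{2\pi}}\int_{\mathbb R}\psi(v)e^{-\epsilon^2v^2/2}dv\le K\epsilon.
\]
For $j,l\in\{x,s\}$, the likelihood $P=\prod_i(1+m_i\xi_i)/2$ satisfies
\[
\frac{\partial_jP}P=\ell_j\equiv\sum_i\frac{\xi_i\,\partial_jm_i}{1+m_i\xi_i},\qquad
\frac{\partial_j\partial_lP}P=\ell_j\ell_l-\sum_i\frac{\partial_jm_i\,\partial_lm_i}{(1+m_i\xi_i)^2}.
\]
Each $\ell_j$ is a sum of $O(h^{-2})$ independent, centered and uniformly bounded variables. Its $L^{20}$ norm is $O(h^{-1})$ by Hoeffding's inequality. Both displayed ratios thus have $L^{10}$ norm $O(h^{-2})$. Since $|\Gamma|\le1$, H\"older's inequality bounds $E_u\Gamma$ and its first two derivatives by $Kh^{-2}\epsilon^{9/10}=Kh^{1/40}\to0$.
\end{proof}

\begin{Lemma}\label{lem:tri}
Under Assumption \ref{ass}, let $a/h\to\theta t^*$ with $\theta>0$. For every sequence $\bm p\in\mathcal P$ with $s\to s_\infty$,
\[
\limsup WR(\bm p,\delta_a^\triangle)\le H\Big(\theta\beta_k,\theta^{-k/2}\sqrt{1-s_\infty^2}\Big).
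\]
If $|s_\infty|<1$, then $WR$ converges to this bound along some such sequence.
\end{Lemma}

\begin{proof}
Let $\omega_i=Wq_i(a)/\{2M_{D_i}(a)\}$ and $T=\sum_i\omega_i\xi_i$. Lemma \ref{lem:lim} gives $\max_i\omega_i=O(h)$, $\|\omega\|\to\theta^{-k/2}$ and
\[
|E[T]-W\tau|\le\sum_i\omega_ib_i=W\bar a-\sum_i\omega_iq_i(a)\to\theta\beta_k.
\]
Pass to a subsequence with $W|\tau|\to x\in[0,\infty]$. If $x=\infty$, Chebyshev's inequality gives $WR\to0$. Otherwise $\tau\to0$ and $\mathrm{Var}(T)\to\sigma^2\equiv\theta^{-k}(1-s_\infty^2)$. If $\sigma=0$, the error probability tends to zero unless $x\le\theta\beta_k=H(\theta\beta_k,0)$. If $\sigma>0$, Lindeberg's theorem gives
\[
\limsup WR\le x\Phi((\theta\beta_k-x)/\sigma)\le H(\theta\beta_k,\sigma).
\]
For equality, take the maximizing $x$, $\tau=x/W$, $s=s_\infty$ and $m_i=\max\{u_{D_i}-b_i,-1\}$.
\end{proof}

\section*{Appendix 2: Derivation of the constants in (\ref{const}) and (\ref{kappa})}

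The function $H$ is a supremum of linear functions. It is convex, homogeneous of degree one, 1-Lipschitz in $\beta$, and continuous in $\sigma\ge0$. For $\beta\ge0$, we have $H(\beta,0)=\beta$. For $\sigma>0$, the objective is strictly log-concave where it is positive. Its unique maximizer $y$ is characterized by
\begin{equation}
\beta/\sigma=\Psi(y)-y,\qquad\Psi(y)\equiv\Phi(-y)/\phi(y). \label{foc}
\end{equation}

The Mills ratio $\Psi$ is decreasing. Hence $z_k$ is unique and decreases to $0$ as $k\to\infty$, while $\beta_k=\Psi(z_k)-z_k$ increases to $\sqrt{\pi/2}$. By (\ref{foc}), $\eta(\beta_k)=(\beta_k+z_k)\Phi(-z_k)$.

The function $\eta(\beta)-\beta=\max_y\{y\Phi(-y)-\beta\Phi(y)\}$ is strictly decreasing and positive at $0$. Since $\Psi(1/2)>3/4$, we have $z_1>1/2$. Thus $\eta(\beta_1)=3\beta_1\Phi(-z_1)<3\beta_1\Phi(-1/2)<\beta_1$. It follows that $\beta_*$ exists and is unique, and that $0<\beta_*<\beta_k$ for all $k\ge1$. In particular, $\theta_k<1$, and (\ref{foc}) gives $y_*>z_k$. Comparing with $y=0$ and using convexity, we also obtain
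\begin{equation}
\beta_k/2<\eta(\beta_k)<\beta_k,\qquad H(\beta_k,\sigma)\le\beta_k\quad\text{for }\sigma\in[0,1]. \label{half}
\end{equation}

The convex function $H(\beta_k,\cdot)$ exceeds $\eta(\beta_k)$ at $0$, equals it at $1$, and has derivative $z_k\Phi(-z_k)>0$ at $1$. It therefore takes this value exactly once in $(0,1)$. This defines $\rho_k$ and shows that
\begin{equation}
H\Big(\beta_k,\sqrt{1-s^2}\Big)\ \begin{cases}<\eta(\beta_k)&\text{if }0<|s|<\rho_k,\\ =\eta(\beta_k)&\text{if }|s|\in\{0,\rho_k\},\\ >\eta(\beta_k)&\text{if }\rho_k<|s|\le1.\end{cases} \label{thr}
\end{equation}

Finally, $k\theta/2+\theta^{-k/2}$ is uniquely minimized at $\theta=1$. Hence, for $\theta\ne1$,
\begin{equation}
H(\theta\beta_k,\theta^{-k/2})\ge z_k\left(k\theta/2+\theta^{-k/2}\right)\Phi(-z_k)>\eta(\beta_k). \label{normal}
\end{equation}
The left side is the limit of $W$ times the maximum regret of $\delta^\triangle_{\theta a^*}$ in the normal model with variance $1/4$. At $\theta=\theta_k$, it equals $\theta_k^{-k/2}\eta(\beta_*)=\theta_k\beta_k$, so $\kappa_k>1$. As $k\to\infty$, we have $\theta_k\to1$ and $\kappa_k=\theta_kk/\{(k+2)\Phi(-z_k)\}\to2$.

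\end{document}
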